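# Generating a Markov Random Field Over Its Own Graph Takes Logarithmic Rate per Link in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$ nodes of a graph wish to produce i.i.d. samples of a joint distribution, one coordinate at each node. They have private randomness, but no observations and no common randomness, and they may talk over the links for any number of rounds. We ask what common link rate is needed when the target is a Markov random field on the same graph, with alphabets of size at most $k$. On a tree, $\log k$ bits per sample suffice, and on every graph the cut-set bounds ask for only $O(\log k)$. We prove that the worst case over graphs and fields is $\Theta(\log m\log k)$. Some Ising models on graphs of maximum degree three need $\Omega(\log m)$ bits per link, and some on the $L\times L$ square lattice need $\Omega(\log L/\log\log L)$. These models have external fields and couplings of both signs, with no uniform bound on their strength. The lower bounds come from a new single-letter converse, valid for every network and target in this model, that adds contributions from many length scales.

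## I. Introduction

Nodes that share no randomness must communicate in order to act in a correlated way. The study of the rates needed goes back to Wyner [3] and to Cuff, Permuter and Cover [2]. Gohari and Anantharam [1] posed the problem for $m$ nodes that interact over rate-limited links. They proved bounds for two nodes and observed that their outer bounds apply to each cut of a larger network. Yassaee, Gohari and Aref [4] then found the two-node region for every fixed number of rounds. Work on more nodes has concentrated on special topologies, such as the line [5], [6].

A lesson drawn from the line is that the topology should match the dependence structure of the target [5]. The general form of such a match is a Markov random field on the network graph. Suppose that the nodes observe nothing and that each variable takes at most $k$ values. On a tree, every node can draw its variable after hearing its parent's, so $\log k$ bits per link suffice. On any graph, the two sides of a cut become independent once the variables at the ends of the cut links are fixed. Hence $2\log k$ bits per link suffice for each cut taken separately. It is natural to expect that $O(\log k)$ bits per link always suffice.

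We show that this expectation is false and find the correct order, $\Theta(\log m\log k)$. The lower bound holds against all block codes, with any number of rounds and unlimited computation. Up to a factor $\log\log m$, it holds even on the square lattice. The obstruction is causality: a local factorization says which configurations are likely, but gives no order in which to draw them. For an arbitrary target, we also show that an outer bound which forgets the order of the messages loses a factor $O(\log m)$, and that this order is attained.

Distributed sampling of Gibbs distributions has been studied with the number of rounds as the cost [7]. Here rounds are free and the cost is rate. The closest converse that we know concerns undirected networks with $p$ unicast sessions, where unrestricted codes can fall short of the cut bound by a factor $\Omega(\sqrt{\log p})$ [8]. Such a gap does not by itself give one for Markov fields, since the Markov property is much more restrictive than the cut condition.

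Several ingredients are borrowed.

- The upper bound combines Räcke's decomposition trees [9] with state realizations on a tree, as in [11]. Braverman and He [10] use the same decomposition for multicast.
- The converse uses causally conditioned entropies, in the spirit of dependence balance [12] and directed information [13]. Its diamond graphs are standard hard instances for tree embeddings [14].
- The hard fields rest on the sum-of-squares identity behind Tsirelson's bound [15], used like a stress energy in rigidity theory [16]. Encoding constraints in Ising ground states is also standard [17].

Our main contributions are the converse in Theorem 1 and the fields that make it large.

Section II fixes the model, Section III states the results, and Section IV proves them. Two lemmas are proved in the appendices.

## II. Definitions

Logarithms are to base 2. Let $G=(V,E)$ be a connected simple graph with $m\ge2$ nodes. For $S\subseteq V$, let $\partial S$ be the set of links with exactly one end in $S$. The target $q$ is the distribution of finite-valued variables $(Y^{(v)})_{v\in V}$, and $Y^{(S)}$ denotes those indexed by $S$.

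In a code of length $n$, the nodes hold mutually independent private random variables $M_v$. They send finite-valued messages $C_1,\dots,C_r$, each over one link, according to a fixed schedule. The number $r$ may depend on $n$. A message is a function of its sender's private variable and the earlier messages on the sender's links. At the end, node $v$ computes $\widehat Y^{(v)}_{1:n}$ from $M_v$ and the messages on its links.

A rate vector $(R_e)_{e\in E}$ is *admissible* if, for every $\epsilon>0$ and all large $n$, some code satisfies
$$\frac1n\sum_{i:\ C_i\text{ is sent on }e}H(C_i)\le R_e\qquad(e\in E)$$
and has an output distribution within $\ell_1$ distance $\epsilon$ of $q^{\otimes n}$. Let $R^*(G,q)$ be the infimum of the $R$ for which $(R,\dots,R)$ is admissible.

This is the model of [1] with constant observations, except that the two directions of a link share one budget. In terms of directed rates, our converses apply to $R_{uv}+R_{vu}$, and our schemes apply with $R_{uv}=R_{vu}=R_e$.

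We call $q$ a *Markov random field on $G$* if, for every $S$, the variables $Y^{(S)}$ and $Y^{(S^c)}$ are independent given the variables at the ends of the links in $\partial S$. An example is an *Ising model on $G$*:
$$q(y)\propto\exp\Big(\sum_{uv\in E}\theta_{uv}y_uy_v+\sum_{v\in V}\theta_vy_v\Big),\qquad y\in\{0,1\}^V,$$
with arbitrary finite real coefficients.

The *diamond graph* $\mathsf D_0$ is a single link with terminals $(s,t)$. The graph $\mathsf D_h$ has terminals $(s,t)$ and two middle nodes $a,b$. It consists of four otherwise disjoint copies of $\mathsf D_{h-1}$, its *children*, whose terminal pairs are $(s,a)$, $(s,b)$, $(a,t)$ and $(b,t)$.

This recursion places $4^{j-h}$ copies of $\mathsf D_h$ in $\mathsf D_j$. We call them the *cells of height $h$*, and write $s_D,t_D,a_D,b_D$ for the distinguished nodes of a cell $D$. Every node of such a cell lies on a path of length $2^h$ between its terminals, so any two of its nodes are within distance $2^h$. For $j\ge1$, the graph $\mathsf D_j$ has $4^j$ links, at most $4^j$ nodes and maximum degree $2^j$.

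## III. Statement of the Results

### A. Converse results

• *Arbitrary networks and targets:*

**Theorem 1.** Let $f$ be any map from $V$ to the nodes of $\mathsf D_j$, and write $Y^{[x]}=Y^{(f^{-1}(x))}$. Every admissible rate vector satisfies
$$\sum_{e=uv\in E}R_e\,\mathrm{dist}\big(f(u),f(v)\big)\ \ge\ 2^jI\big(Y^{[s]};Y^{[t]}\big)+\sum_{h=1}^j2^{h-1}\sum_{D\text{ of height }h}I\big(Y^{[a_D]};Y^{[b_D]}\big),\tag{1}$$
where $\mathrm{dist}$ is the distance in $\mathsf D_j$ and $s,t$ are its terminals.

*Discussion:* For $j=0$, this is the sum-rate bound of [1, Theorem 3] with constant observations, applied to a cut. For larger $j$, the mutual informations in (1) are not conditioned on one another. The same random bits can therefore be charged at all $j$ scales, although a cut charges them only once.

**Remark 1.** The bound is attained for every $j$. Take $G=\mathsf D_j$, let $f$ be the identity, and give the whole graph a string of $2^j$ uniform bits. Each cell passes the first half of its string to its children $(s,a)$ and $(b,t)$, and the second half to the other two. Each node outputs the strings of all cells of which it is a terminal. The right side of (1) is then $(1+j/2)4^j$.

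To serve a cell whose string is known at $s$, serve the two children at $s$, send $a$ and $b$ their missing halves along shortest paths, and serve the other two children. The cost obeys $\alpha_h=4\alpha_{h-1}+2\cdot4^{h-1}$ with $\alpha_0=1$, so $\alpha_j=(1+j/2)4^j$.

• *Graphs of bounded degree:*

**Theorem 2.** For all sufficiently large $m$, there are a connected graph $G$ with $m$ nodes and maximum degree three, and an Ising model $q$ on $G$, such that
$$R^*(G,q)\ge\tfrac1{30}\log m.$$

• *The square lattice:*

**Theorem 3.** There is a constant $c_0>0$ such that, for all sufficiently large $L$, some Ising model $q$ on the $L\times L$ square lattice $G$ satisfies
$$R^*(G,q)\ge c_0\frac{\log L}{\log\log L}.$$

**Remark 2.** The code may use every link of $G$, whether or not its coupling vanishes. Since (1) is continuous in $q$, a small perturbation also makes every coupling nonzero. The strength of the couplings in our constructions grows with the size of the graph. We make no claim about uniformly bounded couplings.

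### B. Achievability results

Call a family $(Z^{(v)})_{v\in V}$ of finite-valued variables *resolvable* if, for every $S\subseteq V$, there is a variable $K_S$ that is a function of $Z^{(S)}$, is also a function of $Z^{(S^c)}$, and satisfies $Z^{(S)}-K_S-Z^{(S^c)}$. In that case $H(K_S)=I(Z^{(S)};Z^{(S^c)})$.

Let $\mathcal R_{\rm res}$ be the set of positive vectors $(c_e)$ with the following property. For every $\epsilon>0$ and all large $n$, there is a resolvable family such that
$$I\big(Z^{(S)};Z^{(S^c)}\big)\le n\sum_{e\in\partial S}c_e\qquad\text{for all }S,$$
together with functions $\widehat Y^{(v)}_{1:n}$ of $Z^{(v)}$ whose joint distribution is within $\epsilon$ of $q^{\otimes n}$. This multi-letter condition refers to neither rounds nor an order of events.

**Theorem 4.** There is an absolute constant $\gamma$ such that, for every $G$ and $q$:

(a) every positive admissible vector belongs to $\mathcal R_{\rm res}$;

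(b) if $(c_e)\in\mathcal R_{\rm res}$, then $(\gamma c_e\log m)$ is admissible.

**Corollary 1.** If $q$ is a Markov random field on $G$ with alphabets of size at most $k\ge2$, then $R^*(G,q)\le2\gamma\log m\log k$, and the output can be exactly i.i.d. For all sufficiently large $m$ and all $k\ge2$,
$$\tfrac1{60}\log m\log k\ \le\ \sup_{G,q}R^*(G,q)\ \le\ 2\gamma\log m\log k,$$
where the supremum is over all such pairs with $m$ nodes. The order of the factor $\log m$ in Theorem 4(b) cannot be improved.

For the square lattice, Theorem 3 and Corollary 1 leave a factor $\log\log L$ open.

## IV. Proofs

### Proof of Theorem 1

Take a code of length $n$ with rates $(R_e)$ and error $\epsilon$. Let node $x$ of $\mathsf D_j$ simulate all nodes in $f^{-1}(x)$, and relay each message along a shortest path. This gives a code on $\mathsf D_j$ whose message entropies sum to at most $n$ times the left side of (1). We work with this code from now on.

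*Step 1: notation.* For a set $F$ of links, let $T_F$ be the messages on $F$, and let $T_F^{<i}$ be those sent before $C_i$. Inside entropies and mutual informations we write $F$ for $T_F$. For a set $S$ of nodes, define
$$\mathrm{in}(S,F)=\sum_{\substack{C_i\text{ on }F\\ \text{receiver in }S}}H(C_i\mid T_F^{<i}),\qquad 
\mathrm{out}(S,F)=\sum_{\substack{C_i\text{ on }F\\ \text{sender in }S}}H(C_i\mid T_F^{<i}),$$
and put $\eta(S)=\mathrm{out}(S,\partial S)$. We use four facts.

- **(F1)** $H(F)$ is the sum of $\mathrm{out}(S,F)$ over the parts $S$ of any partition of the nodes. If $F\subseteq\partial v$, then $H(F)=\mathrm{in}(v,F)+\mathrm{out}(v,F)$.
- **(F2)** $\mathrm{in}(v,F\cup F')\le\mathrm{in}(v,F)+\mathrm{in}(v,F')$.
- **(F3)** If $F\supseteq\partial S$ and no link of $F$ has both ends in $S$, then $\mathrm{out}(S,F)=\eta(S)$.
- **(F4)** The outputs of distinct nodes $u,v$ have mutual information at most $I(\partial u;\partial v)$.

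Fact (F1) is the chain rule, and (F2) holds because conditioning reduces entropy.

For the other two, regard $S$ and $S^c$ as two supernodes. Each value of $T^{<i}_{\partial S}$ defines a product set in $(M_S,M_{S^c})$, so $M_S$ and $M_{S^c}$ are independent given $T^{<i}_{\partial S}$. Under this conditioning, a message $C_i$ sent from $S$ is a function of $M_S$, and the earlier messages inside $S^c$ are functions of $M_{S^c}$. This proves (F3). At the end of the code, the same argument shows that the output of $v$ is independent, given $T_{\partial v}$, of the pair formed by $T_{\partial u}$ and the output of $u$. Two applications of data processing give (F4).

Let $D$ be a cell with terminals $s,t$, and let $D^\circ$ be the set of its other nodes. Let $A$ and $B$ be the sets of links of $D$ at $s$ and at $t$. Define
$$\tau(D)=\mathrm{in}(s,A)+\mathrm{in}(t,B)-\eta(D^\circ).$$
This measures the information carried through $D$. If $D$ is a single link $e$, then $\tau(D)=H(T_e)$.

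*Step 2: the inequality for one cell.* We claim that a cell $D$ with children $D_1,\dots,D_4$ and middle nodes $a,b$ satisfies
$$\sum_{i=1}^4\tau(D_i)\ \ge\ 2\tau(D)+I(\partial a;\partial b).\tag{2}$$

Number the children so that $D_1,D_2$ contain $s$. Let $O$ be the complement of $D^\circ$ in $\mathsf D_j$, let $P=\partial a\cup\partial b$, and write $\eta_i=\eta(D_i^\circ)$. The links between different parts of the partition $O,\{a\},\{b\},D_1^\circ,\dots,D_4^\circ$ are exactly those of $A\cup B\cup P$. By (F1) and (F3),
$$H(AB)=\eta(O)+\eta(D^\circ),\qquad H(ABP)=\eta(O)+\eta(a)+\eta(b)+\sum_i\eta_i.\tag{3}$$
Apply (F2) at each of $s,t,a,b$, and then use (F1) and (3):
$$\begin{aligned}
\sum_i\tau(D_i)&\ge\mathrm{in}(s,A)+\mathrm{in}(t,B)+H(\partial a)-\eta(a)+H(\partial b)-\eta(b)-\sum_i\eta_i\\
&=\tau(D)+H(AB)+H(\partial a)+H(\partial b)-H(ABP)\\
&=\tau(D)+I(\partial a;\partial b)+I(AB;P).
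\end{aligned}$$

It remains to prove that $\tau(D)\le I(AB;P)$. By (F1) and (3),
$$\tau(D)=I(A;B)-\Delta,\qquad\Delta=\mathrm{out}(s,A)+\mathrm{out}(t,B)-\eta(O).\tag{4}$$
Put $U=\{s\}\cup D_1^\circ\cup D_2^\circ$ and $W=\{t\}\cup D_3^\circ\cup D_4^\circ$. Group the messages by sender, apply (F3), and drop conditioning in the remaining terms. This gives
$$\begin{aligned}
H(AP)&\le\mathrm{out}(s,A)+\eta_1+\eta_2+\eta(a)+\eta(b)+\mathrm{out}(W,P),\\
H(BP)&\le\mathrm{out}(t,B)+\eta_3+\eta_4+\eta(a)+\eta(b)+\mathrm{out}(U,P),\\
H(P)&=\eta(a)+\eta(b)+\mathrm{out}(U,P)+\mathrm{out}(W,P).
\end{aligned}$$
These relations also hold when the children are single links, in which case $\eta_i=0$ and $P=A\cup B$. Together with (3), they yield
$$I(A;B\mid P)=H(AP)+H(BP)-H(P)-H(ABP)\le\Delta.$$
Therefore
$$\tau(D)\le I(A;B)-I(A;B\mid P)\le I(A;P)\le I(AB;P),$$
which proves (2).

*Step 3: summation.* For the whole graph with $j\ge1$, we have $O=\{s,t\}$, and (F3) gives $\Delta=0$. Hence $\tau(\mathsf D_j)=I(\partial s;\partial t)$, which is also true for $j=0$.

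Multiply (2) by $2^{h-1}$ for each cell of height $h\ge1$, and add. The intermediate terms cancel, leaving
$$\sum_eH(T_e)\ge2^jI(\partial s;\partial t)+\sum_{h=1}^j2^{h-1}\sum_{D\text{ of height }h}I(\partial a_D;\partial b_D).$$
Apply (F4) and divide by $n$. By [19, Lemma 2.7], for small $\epsilon$ each normalized mutual information between outputs is within $3\epsilon\log(|\mathcal Y|/\epsilon)$ of its value under $q$. Here $\mathcal Y$ is the joint alphabet. Letting $\epsilon\to0$ proves (1). ∎

### Wirings

Theorems 2 and 3 use one construction. Fix $j$. A *seed* is a variable in $\{0,\dots,2^j-1\}$, placed at a node. A *wire* joins two nodes and is labelled by an integer linear form in the seeds. A wire is *present* at both of its ends, and a seed is present at its node.

A *wiring* starts with one wire for each seed, labelled by that seed and having one end at the seed's node. It is then modified by two operations.

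- *Subdivision* replaces a wire by two wires in series with the same label.
- *Splitting* takes two wires between the same nodes $s,t$, with labels $\phi,\psi$, and two other nodes $a,b$. It replaces the two wires by four:
$$sa:\ \phi,\qquad at:\ \phi+\psi,\qquad tb:\ \psi,\qquad bs:\ \psi-\phi.$$

We make the splits in $j$ stages, and nothing produced by a split is split again in the same stage. The sum of the absolute coefficients of any label is then at most $2^j$. We may therefore let every wire take values in $\{-4^j,\dots,4^j-1\}$, encoded by $2j+1$ bits. We need two observations.

- **(W1)** After a split, both $a$ and $b$ can compute $(\phi,\psi)$ from the labels of their wires. This remains true later, because under either operation each end of a removed wire can recover its label from the new wires.
- **(W2)** If the seeds are independent and uniform, then $\rho$ linearly independent forms have joint entropy at least $\rho j$. Indeed, choose $\rho$ seeds whose coefficient matrix is invertible and condition on the others.

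A *configuration* assigns values to all seeds and wires. It is *valid* if each wire has the value of its label. A polynomial in these variables is *local* if the variables of each monomial are present at a common node.

**Lemma 1.** Every wiring has a local polynomial of degree at most two that vanishes on valid configurations and is at least 1 on all others.

This is proved in Appendix A. Appendix B derives the following consequence.

**Lemma 2.** Suppose that each wire of a wiring lies on a link of a connected graph $G_0$. In each case below there is a graph $G$, partitioned into blocks indexed by the nodes of $G_0$, in which distinct blocks are linked only if they are adjacent in $G_0$. Some sequence of Ising models on $G$ converges to a distribution in which the spins are functions of independent uniform seeds, and block $v$ determines the values of the labels of all wires at $v$.

(a) Suppose that each link carries exactly one wire and at most $N$ bits are present at each node. Then $G$ is connected, has maximum degree three, and has a node of degree at most two. Each block has at most $2N^2$ nodes, and adjacent blocks are joined by $2j+1$ links.

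(b) Suppose that $G_0$ is the $\ell\times\ell$ lattice, with at most two wires per link and one seed per node. Then $G$ is the $N\ell\times N\ell$ lattice, cut into $N\times N$ blocks, where $N=\mu(2j+1)$ and $\mu$ is an absolute constant.

### Proof of Theorem 2

Let $j=\lfloor\frac15\log m\rfloor$. Begin with $2^j$ wires between the terminals of $\mathsf D_j$.

Suppose that a cell $D$ of height $h\ge1$ has $2^h$ wires between its terminals, with linearly independent labels. Pair them, and split every pair through $a_D$ and $b_D$. Each child receives $2^{h-1}$ wires. Their labels are linearly independent, since each is a nonzero combination of a different pair. After $j$ stages, every link of $\mathsf D_j$ carries one wire.

At most $4j2^j$ bits are present at any node. Lemma 2(a) therefore gives a graph with at most $32j^216^j$ nodes, which is at most $2^{5j}\le m$ for large $m$. Attach a path of independent spins to a node of degree at most two, bringing the total to $m$, and count the path as part of that node's block.

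Let $f$ send each block to its index. In the limiting distribution, (W1) and (W2) give $I(Y^{[a_D]};Y^{[b_D]})\ge2^hj$ for each cell of height $h$. The right side of (1) is thus at least
$$\sum_{h=1}^j2^{h-1}\cdot4^{j-h}\cdot2^hj=\tfrac12j^24^j.$$
At a common rate $R$, the left side is $R(2j+1)4^j$.

For $j\ge3$ we have $j^2/(4j+2)>j/5$. By continuity of mutual information, (1) forces $R\ge j/5$ for an Ising model far enough along the sequence. Finally, $j/5\ge\frac1{30}\log m$ for large $m$. ∎

### Proof of Theorem 3

The lattice offers shortcuts between the two branches of a cell. We make their total effect small by separating consecutive scales by a factor of order $j$. Put
$$J=8j,\qquad g_h=J^h/2,\qquad w_0=1,\qquad w_h=2w_{h-1}+J^h.$$
By induction, $w_h\le2J^h$. With $N=\mu(2j+1)$, choose the largest $j$ for which $N(2J^j+1)\le L$. Then $j=(1+o(1))\log L/\log\log L$.

Let $\ell=\lfloor L/N\rfloor$, so that $\ell>w_j$. Let $G_0$ be the lattice on $\{0,\dots,\ell-1\}^2$.

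*Step 1: the wiring.* The only *range* of level $j$ is the column interval $[0,w_j]$. A range $[x_0,x_0+w_h]$ of level $h\ge1$ has midpoint $x_1=x_0+g_h+w_{h-1}$. It contains two ranges of level $h-1$, namely
$$[x_0+g_h,\ x_1]\quad\text{and}\quad[x_1,\ x_0+w_h-g_h].$$
Its *centre* is the open interval $(x_0+g_h,\ x_0+w_h-g_h)$.

Call the first $\ell'=J^j\lfloor\ell/J^j\rfloor$ rows *active*, and note that $\ell'\ge\ell/2$. For every row $y$, put $\chi_h(y)=\lfloor y/g_h\rfloor\bmod2$.

Start with one wire in each active row, from column $0$ to column $w_j$. Suppose that a range of level $h\ge1$ is spanned by one wire in each active row. For each active $y$ with $\chi_h(y)=0$, put $i=y\bmod g_h$ and define
$$s=(x_0+1+i,\ y),\quad t=(x_0+w_h-1-i,\ y),\quad a=(x_1,\ y),\quad b=(x_1,\ y+g_h).$$
Subdivide the wires of rows $y$ and $y+g_h$ so that each has a piece from $s$ to $t$. Split these two pieces through $a$ and $b$.

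Lay the resulting wires along the two rows, changing rows only in the columns of $s$ and $t$. Subdivide them so that, in each of the two rows, one wire spans each smaller range and all other pieces have unit length. Then continue with the smaller ranges.

At the end, each horizontal link carries at most one wire. Each vertical link carries at most two. Indeed, pairs of rows with overlapping vertical spans use different columns, and later stages use vertical links only strictly inside the smaller ranges.

The $\ell'$ labels spanning any one range are linearly independent. This follows by induction, because a pair $(\phi,\psi)$ becomes $(\phi,\psi-\phi)$ on the left and $(\phi+\psi,\psi)$ on the right.

*Step 2: the map.* Define $f_0$ from $G_0$ to $\mathsf D_j$ as follows. Points $(x,y)$ with $x>w_j$ go to the terminal $t$. For the others, start with the range of level $j$ and the cell $\mathsf D_j$. Given a range of level $h\ge1$ and a cell $D$ of height $h$:

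- If $x$ is to the left of the centre, output $s_D$. If it is to the right, output $t_D$.
- Otherwise, pass to a smaller range containing $x$ and to a child on the same side. Choose the child containing $a_D$ if $\chi_h(y)=0$, and the child containing $b_D$ if $\chi_h(y)=1$.

At level 0, the two columns of the range go to $s_D$ and $t_D$. If $x$ is a midpoint, both choices of side give the same image.

Each row is mapped monotonically onto a path of length $2^j$. The distances between the images of the ends of horizontal links therefore sum to $\ell2^j$.

Now consider a vertical link from $(x,y)$ to $(x,y+1)$. Its ends have different images only if, for some $h$, the column $x$ lies in the centre of a range of level $h$ and $\chi_h(y)\ne\chi_h(y+1)$. For the largest such $h$, the images lie in one cell of height $h$ and are within distance $2^h$. For a given $h$ there are at most $2^{j-h}\cdot2w_{h-1}$ such columns and $2\ell/J^h$ such rows. Hence
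$$\sum_{uv\in E(G_0)}\mathrm{dist}\big(f_0(u),f_0(v)\big)\le\ell2^j+\sum_{h=1}^j2^{j-h}\cdot4J^{h-1}\cdot\frac{2\ell}{J^h}\cdot2^h=2^{j+1}\ell.\tag{5}$$

*Step 3: the bound.* Apply Lemma 2(b). Fill the leftover rows and columns of the $L\times L$ lattice with independent spins, and assign these to the nearest block. Adjacent blocks are then joined by at most $2N$ links. Let $f$ send block $v$ to $f_0(v)$. By (5), the left side of (1) at a common rate $R$ is at most $RN2^{j+2}\ell$.

Fix a range of level $h\ge1$. The rows $y$ and $y+g_h$ of a split have the same $\chi_{h'}$ for all $h'>h$, because $g_{h'}$ is a multiple of $J^h$. The points $a,b$ of the split are therefore mapped to $a_D,b_D$ for a single cell $D$ of height $h$. Different ranges give different cells.

By (W1) and (W2), in the limiting distribution the cells belonging to this range satisfy
$$\sum_DI\big(Y^{[a_D]};Y^{[b_D]}\big)\ge\ell'j.$$
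There are $2^{j-h}$ ranges of level $h$, so the right side of (1) is at least
$$\sum_{h=1}^j2^{h-1}2^{j-h}\ell'j\ \ge\ j^22^{j-2}\ell.$$
The ratio of these two estimates is $j^2/(16N)$. By continuity, some Ising model in the sequence has $R^*\ge j^2/(17N)\ge j/(51\mu)$. ∎

### Proof of Theorem 4

(a) Given a code, take $Z^{(v)}=(T_{\partial v},\widehat Y^{(v)}_{1:n})$ and $K_S=T_{\partial S}$. The product-set argument in the proof of Theorem 1 shows that this family is resolvable. Moreover, $H(K_S)\le n\sum_{e\in\partial S}R_e$.

(b) A *decomposition tree* of $G$ is a rooted tree whose leaves are the nodes of $G$. Each tree vertex $\sigma$ is hosted by a node of $G$, and each leaf hosts itself. Each $\sigma$ other than the root has a path $P_\sigma$ in $G$ from its parent's host to its own. Let $S_\sigma$ be the set of leaves below $\sigma$.

Räcke's theorem [9] gives an absolute constant $\gamma_0$ with the following property. For any positive $(c_e)$, there are finitely many decomposition trees $\mathcal T_i$ and weights $\lambda_i>0$, summing to one, such that
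$$\sum_i\lambda_i\sum_{\sigma\in\mathcal T_i:\ e\in P_\sigma}\ \sum_{e'\in\partial S_\sigma}c_{e'}\ \le\ \gamma_0c_e\log m\qquad(e\in E).\tag{6}$$

A resolvable family can be generated exactly on any one tree. Process parents before children, starting with the constant $K_V$. The host of $\sigma$ knows $K_{S_\sigma}$. It draws the variables $K_{S_{\sigma'}}$ of all children $\sigma'$ jointly, from their conditional distribution given $K_{S_\sigma}$, and sends each along $P_{\sigma'}$. A leaf $v$ draws $Z^{(v)}$ given $K_{\{v\}}$.

To check this, note that the variables drawn at $\sigma$ are functions of $Z^{(S_\sigma)}$. A variable drawn earlier is either $Z^{(v)}$ with $v\notin S_\sigma$, or $K_S$ with $S\supseteq S_\sigma$ or $S\cap S_\sigma=\emptyset$. In each case it is a function of $Z^{(S_\sigma^c)}$. By resolvability, each step therefore uses the correct conditional distribution given everything drawn earlier.

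For large $n$, write $n=\sum_in_i$ with $\lambda_in/2\le n_i\le2\lambda_in$. On each $\mathcal T_i$, independently generate a family for length $n_i$ whose error is at most $\epsilon$ divided by the number of trees. The concatenated outputs have error at most $\epsilon$. The message on $P_\sigma$ has entropy at most $n_i\sum_{e'\in\partial S_\sigma}c_{e'}$, so (6) proves the claim with $\gamma=2\gamma_0$. ∎

### Proof of Corollary 1

Let $Z^{(v)}$ consist of the variables $Y$ at $v$ and its neighbours. Let $K_S$ consist of those at the ends of the links in $\partial S$. The Markov property makes this family resolvable, and $H(K_S)\le2|\partial S|\log k$. Its i.i.d. copies show that the constant vector $2\log k$ lies in $\mathcal R_{\rm res}$, with no error. Theorem 4(b) and its proof give the upper bound and the exactness.

For the lower bound, take $\lfloor\log k\rfloor\ge\frac12\log k$ independent copies of the model of Theorem 2 on the same graph. The right side of (1) is additive over copies. Finally, a single copy has $(2,\dots,2)\in\mathcal R_{\rm res}$ and $R^*\ge\frac1{30}\log m$, which proves the last assertion. ∎

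## Appendix A

We prove Lemma 1 by induction on the number of operations. Initially, use $\sum_i(\xi_i-z_i)^2$, where $z_i$ is a seed and $\xi_i$ is the value of its wire. For the induction step, write the old polynomial as $\sum_v\mathcal E_v$, where $\mathcal E_v$ involves only variables present at $v$.

Consider a split. Let $\xi_1,\xi_2,\xi_3,\xi_4$ be the values on $sa,at,tb,bs$. Replace the pair of old wire values by $(\xi_1,\ \xi_1+\xi_4)$ in $\mathcal E_s$, and by $(\xi_2-\xi_3,\ \xi_3)$ in $\mathcal E_t$. Then add $\lambda Q$, where
$$\begin{aligned}
Q&=(\xi_2-\xi_1-\xi_3)^2+(\xi_4+\xi_1-\xi_3)^2\\
&=2\xi_1^2+\xi_2^2+2\xi_3^2+\xi_4^2-2\xi_1\xi_2-2\xi_2\xi_3-2\xi_3\xi_4+2\xi_4\xi_1.
\end{aligned}$$
Neither square is local, but the terms in $\xi_1\xi_3$ cancel, so $Q$ is local.

If $Q\ne0$, then $Q\ge1$. There are finitely many configurations, so a large $\lambda$ makes the new polynomial at least 1 on all those with $Q\neq0$. None of them is valid.

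If $Q=0$, both substitutions give $(\xi_1,\xi_3)$. The new polynomial then equals the old one at the corresponding old configuration, which is valid exactly when the new one is.

For a subdivision with new values $\xi_1,\xi_2$, substitute the adjacent value at each end and argue in the same way with $Q=(\xi_1-\xi_2)^2$. ∎

## Appendix B

We prove Lemma 2. Write the seeds and wire values in binary. The polynomial of Lemma 1 becomes a local polynomial of degree at most two in their bits. Assign each monomial to a node where its bits are present.

Give each node $v$ a square array of *sites*, and give the bits present at $v$ distinct row indices. Each site holds a row spin and a column spin. A *tie* between spins $\omega,\omega'$ is the penalty $(\omega-\omega')^2$. We tie:

- neighbouring row spins in each row, and neighbouring column spins in each column;
- the two spins of each diagonal site;
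- for each bit of a wire, an end of its row or column in one array to an end of its row or column in the other.

An unused spin $\omega$ is held at zero by the penalty $\omega$.

When all penalties vanish, the site $(i,i')$ holds bits $i$ and $i'$. Rewrite each monomial in the spins of the appropriate site. Let $\mathcal E$ be the rewritten polynomial plus a large multiple of the sum of the penalties. Its minimizers are the assignments with zero penalty that encode valid configurations, one for each choice of seeds. As $\beta\to\infty$, the Ising models proportional to $e^{-\beta\mathcal E}$ converge to the uniform distribution on these minimizers.

(a) Use $N\times N$ arrays, with ties between arrays at row ends only. Make each spin a node. Link tied spins, and link the two spins of each site. A spin has at most two neighbours along its line, counting a tie to another array, and one neighbour at its site. Spins at the ends of columns have degree at most two. The remaining claims follow from the construction.

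(b) Properly colour the links of $G_0$ with four colours. Reserve $2(2j+1)$ indices for each colour and $2j+1$ for a seed, so that the arrays have side $9(2j+1)$. A wire bit can then have the same index in both of its arrays. Place the arrays side by side, using row ends for horizontal wires and column ends for vertical wires. Every tie now lies within one site or joins adjacent sites.

It remains to replace a two-spin site by a fixed piece of lattice. There is a planar circuit of NAND gates that lets two signals cross [18]. A gate with inputs $\omega_1,\omega_2$ and output $\omega_3$ is enforced on a triangle by the penalty
$$\omega_1\omega_2+(1-\omega_3)(3-2\omega_1-2\omega_2),$$
which is zero when the gate is correct and at least 1 otherwise. Join the gates by ties.

This gives a fixed plane graph with four terminals on its outer face. Opposite terminals agree whenever the penalties vanish, and the two inputs determine all its spins. Add an edge between the two input terminals, which are consecutive on the outer face, to carry the site's own interaction.

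Draw this graph in a fixed square piece of lattice. Represent its vertices by disjoint connected sets and its edges by lattice links, with the four terminals reaching the midpoints of the four sides. Tie each set together and hold the other spins at zero. Substitute this tile for every site, and give the new penalties a large weight. The minimizers are again in bijection with the choices of seeds, which proves (b). ∎
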